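# Optimal noise amplification for point-source recovery with single and double rolling shutters

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffuser lets a rolling-shutter camera follow point-source transients at its line rate, but spreading the light amplifies noise. We ask how small this amplification can be made by any nonnegative point spread function (PSF) of unit mass and any reconstruction algorithm. We consider $k$ on-grid sources per frame, a convolution cropped to an $N\times N$ array, noise bounded in $\ell^2$, and the error in the worst frame. For PSFs at most half as wide as the array, and shutters that each read one line at a time, we find the answer up to constants. It is $Nk^{1/2}$ for a single shutter when $k\le N^{1/2-\eta}$, and $Nk^{1/4}$ for a double shutter when $k\le N^{2/3-\eta}$, for any fixed $\eta>0$ and large $N$. The second rate is attained by a sparse random PSF and $\ell^1$ minimization. It cannot be attained under circular convolution, by a PSF that fits on the array, or by sensing matrices with the restricted isometry property. A single shutter also reaches it if the PSF is slightly wider than the array. For shutters that read several lines at a time we prove corresponding upper bounds, but not matching lower bounds.

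## 1. Introduction

A rolling shutter reads the lines of a focal plane array (FPA) one after another. If a diffuser spreads each point of the scene over all lines, every line carries information about the whole scene, and compressed sensing can recover a sparse movie at the line rate [1, 2]. Qiu et al. [3] apply this idea to point-source transient events (PSTEs). Their analysis uses the restricted isometry property (RIP) of circular convolution with a mean-zero random PSF [4]. They point out two mismatches with hardware: a real PSF is nonnegative, and a real convolution is cropped at the edge of the FPA. They propose a double shutter to avoid lines that receive no light, and they name the construction of PSFs closer to the random model as a goal.

This raises the question of which PSF is best, and how well it performs. Estimation-theoretic and information-theoretic computations for lensless cameras indicate that the best amount of multiplexing depends on the sparsity of the scene [5, 6]. Nonnegativity and conservation of light have been studied for matrices without convolution structure [7, 8]. Among such matrices, sparse expanders give good $\ell^1$ guarantees [9], although very sparse random matrices can behave badly in $\ell^2$ [10]. We know of no earlier result that determines the optimum over physical PSFs for a rolling shutter.

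We determine it for the single and double shutters of [3], read at their native line rate, over PSFs at most half as wide as the FPA. The double shutter is better by a factor of order $k^{1/4}$, even when the single shutter has no dead lines. This gain depends on the crop and disappears under circular convolution. Pursuing the RIP also forfeits it.

The lower bounds combine the cofactor codewords of quasi-cyclic codes [11, 12] with Maurey's sampling argument, used as in [13]. The main work is the upper bound. Sources confined to a few rows see only about $\sqrt k$ random spots of our PSF, which is far too little randomness for a union bound over $k$-sparse scenes. We apply the union bound to a small random sample of the scene instead. The interference that this sample cannot control comes from translated copies of the PSF, and the crop prevents those copies from cancelling completely.

Section 2 defines the imaging system and its noise amplification. Section 3 describes the PSFs and the algorithm, and Section 4 states the results. Section 5 explains the two exponents and discusses the scope of the model. The proofs are in the appendices.

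## 2. Imaging System Overview

Write $[n]=\{0,\dots,n-1\}$, and let $N\ge8$ be even. The scene and the FPA are both indexed by $V=[N]^2$, with the row listed first, and $P=N^2$.

A *physical PSF* is a finitely supported function $\zeta:\mathbb Z^2\to[0,\infty)$ with $\sum\zeta\le1$. It has *size* $H\times H'$ if its support lies in a rectangle with at most $H$ rows and $H'$ columns. Rows outside $(-N,N)$ never reach the FPA, so a height above $2N$ is of no use.

At time $t$ the camera reads a set $W^{(t)}$ of $M$ pixels and records

$$
y^{(t)}=A^{(t)}x^{(t)}+z^{(t)},\qquad (A^{(t)}x)(u)=\sum_{v\in V}\zeta(u-v)\,x(v)\quad(u\in W^{(t)}),
$$

where $\|z^{(t)}\|_2\le\epsilon$. There is no wrap-around. We consider two readouts.

- A **single shutter** reads the lines $\ell+[h]$, where $0\le\ell\le N-h$. Then $M=hN$.
- A **double shutter** reads the lines $\ell+[h]$ and $\ell+N/2+[h]$, where $h\le N/4$ and $0\le\ell\le N/2-h$. Then $M=2hN$.

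The position $\ell$ runs through all admissible values over time. The native line rate corresponds to $h=1$.

The *noise amplification* of the system is

$$
\Gamma_k=\max_t\ \sup_{x\ne x'}\frac{\|x-x'\|_2}{\|A^{(t)}(x-x')\|_2},
$$

where $x$ and $x'$ are nonnegative and $k$-sparse. Up to a factor of two, $\Gamma_k\epsilon$ is the best worst-frame error that any algorithm can guarantee for movies with such frames. Indeed, any nonnegative $k$-sparse frame consistent with the data has error at most $2\Gamma_k\epsilon$. Conversely, take two movies that are dark except at time $t$, where they equal $x$ and $x'$, scaled so that $\|A^{(t)}(x-x')\|_2=2\epsilon$. They can produce identical data. Any algorithm then errs by at least $\|x-x'\|_2/2$ on one of them, even if it sees the entire measurement sequence.

## 3. Design and Algorithm Overview

### 3.1 Sparse random PSFs

Fix $\delta\in(0,1]$, and set $b=\lceil h/2\rceil$ and $\omega=\lfloor\delta N/8\rfloor$. Partition $\mathbb Z^2$ into the *cells* $(ib+[b])\times(j\omega+[\omega])$, where $i,j\in\mathbb Z$. We use three collections of cells.

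- The **tall design** uses the cells that meet the rows $(-N,N)$ and lie in the columns $[-\omega,\omega)$.
- The **wide design** uses the cells that meet the rows $(-N,N)$ and lie in the columns $[-N/2-3\omega,\,N/2+3\omega)$.
- The **short design**, defined for $h=1$, is the part of the tall design in the rows $(-N/2,N/2)$.

In each cell of the design, independently choose a uniformly random set of $D$ points. We call the points *spots* and the set a *cluster*. With $\Lambda$ the set of all spots, the PSF is

$$
\zeta=\mathbf 1_\Lambda/|\Lambda|.
$$

This is an idealized random lenslet array.

### 3.2 Reconstruction

Each frame is recovered by basis pursuit:

$$
\hat x^{(t)}\in\arg\min\{\|x\|_1:\ \|A^{(t)}x-y^{(t)}\|_2\le\epsilon\}. \tag{1}
$$

We write $\sigma_k(x)$ for the $\ell^1$ distance from $x$ to the set of $k$-sparse vectors.

## 4. Theoretical Characterization

### 4.1 The Optimal Noise Amplification

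**Theorem 1.** *Fix $\eta\in(0,1/2)$ and $\delta\in(0,1]$. Let $h=1$, and let $N$ be sufficiently large in terms of $\eta$ and $\delta$. The infimum of $\Gamma_k$ over all physical PSFs of a given size is as follows.*

| PSF size (height × width) | Single shutter | Double shutter |
|---|---|---|
| $N\times N/2$ | $\infty$ | $\Theta(Nk^{1/2})$ |
| $2N\times N/2$ | $\Theta(Nk^{1/2})$ | $\Theta(Nk^{1/4})$ |
| $2N\times(1+\delta)N$ | $O(Nk^{1/4})$ | $O(Nk^{1/4})$ |

*The entries with exponent $1/2$ hold for $1\le k\le N^{1/2-\eta}$. Those with exponent $1/4$ hold for $1\le k\le N^{2/3-\eta}$. The implied constants depend only on $\eta$ and $\delta$.*

The first row describes the effect observed in [3]: a single shutter meets dead lines, and a double shutter repairs this. The second row shows a further effect. Once the PSF is tall enough for both shutters to see every source, the exponent of $k$ is halved.

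For comparison, suppose that a dense random PSF with bounded entries is made physical by adding a constant and normalizing. Its entries are $O(1/P)$, so one source already forces $\Gamma_k\ge cP/\sqrt M$. For $h=1$ this is of order $N^{3/2}$, which exceeds the double-shutter optimum by a factor of order $N^{1/2}k^{-1/4}$.

### 4.2 Limits That Hold for Every PSF

**Theorem 2.** *Let $k\ge1$, and let $\zeta$ be a physical PSF.*

*(a) Suppose that exactly $L\le N/2$ lines, in any positions, are read at some time, and that $\zeta$ has width at most $N/L$. Then*

$$
\Gamma_k\ge\frac{N}{4L^{3/2}}\Big((1+\sqrt k)^{1/L}-1\Big).
$$

*In particular, $\Gamma_k\ge Nk^{1/2}/4$ if $L=1$, and $\Gamma_k\ge Nk^{1/4}/28$ if $L=2$.*

*(b) For the double shutter with $h=1$ and a PSF of size $N\times N$, we have $\Gamma_k\ge Nk^{1/2}/16$.*

*(c) Replace the cropped convolution by circular convolution on $\mathbb Z_N^2$, with any nonnegative PSF of mass at most one. For either shutter with $h=1$, we have $\Gamma_k\ge Nk^{1/2}/8$.*

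*(d) Suppose that a positive multiple of some $A^{(t)}$ has the RIP of order $k$ with constant at most $1/2$. Then*

$$
\Gamma_k\ge\frac{P}{6M}\min\Big\{k,\frac P{2M}\Big\}^{1/2}.
$$

Parts (b) and (c) show that reading a second line does not by itself produce the exponent $1/4$. By part (a), a single shutter with $h=1$ has exponent at least $1/2$ for every PSF of width at most $N$. The width $(1+\delta)N$ in Theorem 1 therefore cannot be reduced to $N$.

Part (d) is the column-sparsity argument of Chandar [14] and Nelson and Nguyễn [15], applied to a fixed amount of light. It shows that the optimal double-shutter PSF must violate the RIP once $k$ is large.

### 4.3 Reconstruction Error Bounds

**Theorem 3.** *Fix $\eta\in(0,1/2)$ and $\delta\in(0,1]$. There are constants $C$ and $N_0$, depending only on $\eta$ and $\delta$, for which the following holds when $N\ge N_0$. Consider either of two settings.*

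*(a) Use the tall design with a double shutter, or the wide design with either shutter, with any admissible $h$. Assume $1\le k\le M^{2/3-\eta}$, take a suitable $D=\Theta(\sqrt k)$, and put $\gamma=C(P/M)k^{1/4}$.*

*(b) Use the tall design with a single shutter and any admissible $h$, or the short design with a double shutter and $h=1$. Assume $1\le k\le M^{1/2-\eta}$, take a suitable $D=\Theta(k)$, and put $\gamma=C(P/M)k^{1/2}$.*

*With probability at least $1-1/N$ over the PSF, we have $\Gamma_k\le\gamma$. On the same event, for every real movie, every admissible noise sequence and every time $t$, the reconstruction (1) satisfies*

$$
\|\hat x^{(t)}-x^{(t)}\|_2\le\frac{\sigma_k(x^{(t)})}{\sqrt k}+2\gamma\epsilon. \tag{2}
$$

The bound does not depend on the length of the movie, and the sources may move arbitrarily between frames. It also covers frames that are only approximately sparse. The factor $P/M$ accounts for light that falls on unread lines. The remaining factor is the cost of separating $k$ sources.

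## 5. Practical Considerations

### 5.1 An Explanation of the Two Exponents

The following picture is informal, but it guides the proofs. Suppose that one line is read, and that scene rows $a$ and $a'$ reach it through PSF rows $f$ and $g$. A copy of $g$ placed in row $a$ produces the line $f*g$. A copy of $f$ placed in row $a'$ produces the same line. If each PSF row has $D$ spots, these are two indistinguishable scenes with $D$ sources each. Hence $D$ must exceed $k$, and dividing the light among $D$ spots amplifies noise by $N\sqrt D$.

With a double shutter, the copy in row $a$ must also be cancelled on the second line. This calls for a further copy in row $a'+N/2$, which calls for another in row $a-N/2$, and so on. Under circular convolution the chain closes. Under cropping it leaves the field of view, and a fixed fraction of the signal survives. The next ambiguities involve about $D^2$ sources, so $D$ of order $\sqrt k$ is enough. The wide design creates the same effect horizontally.

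### 5.2 Scope of the Model

The results are asymptotic. The constants in Theorem 3 are very large and have not been optimized, so they give no numerical prediction for a $128\times128$ array. Sources and spots occupy single pixels.

The noise is additive and worst-case, as in the error bound of [3]. We do not determine the minimax risk for Gaussian or photon noise. We also protect every frame, including a flash that lasts for one sample. Sources known to vary slowly may allow a smaller error.

## 6. Conclusion

At the native line rate, among physical PSFs at most half as wide as the FPA, the optimal noise amplification is of order $Nk^{1/2}$ for a single shutter and $Nk^{1/4}$ for a double shutter, in the ranges of Theorem 1. The better rate comes from a sparse PSF that extends beyond the FPA, and it relies on the crop.

Three questions remain open. The first is whether the upper bounds extend to $k$ nearly proportional to $M$. The second is whether more lines, or a wider PSF, can lower the exponent below $1/4$. The third is whether some narrow PSF lets two adjacent lines match two separated ones.

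## Appendix A. Proof of Theorem 2

Every $k$-sparse vector is a difference of two nonnegative $k$-sparse vectors. Hence $\|v\|_2\le\Gamma_k\|A^{(t)}v\|_2$ for every $k$-sparse $v$. We may assume $\Gamma_k<\infty$.

**Lemma 1.** *Let $Q$ be a nonempty finite subset of an abelian group. For $1\le i\le L$ and $0\le a\le L$, let $f_{ia}$ be real functions supported in $Q$, with $\sum_i\|f_{ia}\|_1\le\alpha$ for each $a$. For $v=(v_0,\dots,v_L)$, put $(Fv)_i=\sum_af_{ia}*v_a$.*

*Suppose that, for each $1\le j\le L$, we have $\|v\|_2\le\Gamma\|Fv\|_2$ whenever $v$ has at most $k$ nonzero entries in total and all $v_a$ are supported in the $j$-fold sumset $jQ$. Then*

$$
\Gamma\ge\frac{(1+\sqrt k)^{1/L}-1}{2\sqrt L\,\alpha}.
$$

*Proof.* Regard $(f_{ia})$ as an $L\times(L+1)$ matrix over the commutative ring of finitely supported functions under convolution. Let $d_j$ be the largest $\ell^2$ norm of a $j\times j$ minor, and set $d_{L+1}=0$. Applying the hypothesis to a vector with one nonzero entry shows that $d_1>0$. Put $g=\sqrt L\,\Gamma$.

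Let $v\ne0$ be supported in $jQ$, with any number of nonzero entries. Draw $k$ entries independently with probabilities $|v|/\|v\|_1$. Let $X$ be $\|v\|_1/k$ times the sum of the corresponding signed unit vectors. Then $X$ is $k$-sparse and has mean $v$. The image under $F$ of a coordinate vector has norm at most $\sqrt L\,d_1$, so

$$
\|v\|_2^2\le\mathbb E\|X\|_2^2\le\Gamma^2\,\mathbb E\|FX\|_2^2\le\Gamma^2\Big(\|Fv\|_2^2+\frac{Ld_1^2\|v\|_1^2}{k}\Big).
$$

Therefore

$$
\|v\|_2\le\Gamma\|Fv\|_2+\frac{g\,d_1\|v\|_1}{\sqrt k}. \tag{3}
$$

Choose a $j\times j$ minor of norm $d_j$, and adjoin one more column. Let $v$ be the vector of signed maximal minors of the resulting $j\times(j+1)$ matrix, extended by zero. It is supported in $jQ$, and $\|v\|_2\ge d_j$. The $\ell^1$ norm is submultiplicative under convolution, so $\|v\|_1\le(j+1)\alpha^j$.

By Laplace expansion, each $(Fv)_i$ is zero or, up to sign, a minor of order $j+1$. Thus (3) gives

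$$
d_j\le g\,d_{j+1}+\frac{g\,d_1(j+1)\alpha^j}{\sqrt k},
$$

which also holds trivially if $v=0$. Multiply by $g^{j-1}$, sum over $1\le j\le L$, and divide by $d_1$. Since $j+1\le2^j\binom Lj$, we obtain

$$
\sqrt k\le\sum_{j=1}^L(j+1)(g\alpha)^j\le(1+2g\alpha)^L-1.\qquad\square
$$

**Part (a).** Let the lines be $\ell_1,\dots,\ell_L$, and put $f_{ia}=\zeta(\ell_i-a,\cdot)$ for each scene row $a$. Then $\sum_a\sum_i\|f_{ia}\|_1\le L$. Hence some $L+1$ rows satisfy $\sum_i\|f_{ia}\|_1\le L/(N-L)\le2L/N$.

Apply Lemma 1 to these rows, in the group $\mathbb Z$, with $Q$ an interval of at most $N/L$ columns containing the support of each $f_{ia}$. For $j\le L$, the interval $jQ$ can be translated into $[N]$. Translation commutes with $F$, and cropping can only reduce $\|Fv\|_2$. The hypothesis therefore holds with $\Gamma=\Gamma_k$.

The numerical bound for $L=2$ follows from $(1+\sqrt k)^{1/2}-1\ge(\sqrt2-1)k^{1/4}$.

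**Part (b).** Fix a time. The PSF has height at most $N$, so at most $N/2$ scene rows illuminate both lines. Hence at least $N/4$ rows miss the same line. Apply the preceding argument to these rows and the other line, with $L=1$ and $\alpha=1/(N/4-1)\le8/N$.

**Part (c).** The pixels read at one time form a coset of the subgroup $G=\{0\}\times\mathbb Z_N$ or $G=\{0,N/2\}\times\mathbb Z_N$. Split the scene and the PSF along the cosets of $G$. The measurement becomes $\sum_af_a*v_a$, with convolution on $G$ and $\sum_a\|f_a\|_1\le1$.

There are at least $N/2$ cosets, so two of them have $\|f_a\|_1\le4/N$. Apply Lemma 1 with $L=1$ and $Q=G$.

**Part (d).** Write $A=A^{(t)}$. For some $\kappa>0$, every $k$-sparse $x$ satisfies $\kappa^2\|x\|_2^2\le\|Ax\|_2^2\le3\kappa^2\|x\|_2^2$.

Each row of $A$ sums to at most one, so at least $P/2$ columns have $\ell^1$ norm at most $2M/P$. Each such column has an entry of size at least $\kappa^2P/(2M)$. Some $n=\min\{k,\lceil P/(2M)\rceil\}$ of them have that entry in the same row. Testing on the indicator of these columns gives

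$$
\big(n\kappa^2P/(2M)\big)^2\le3\kappa^2n.
$$

Consequently $\Gamma_k\ge1/(\sqrt3\,\kappa)\ge P\sqrt n/(6M)$. $\square$

## Appendix B. Proofs of Theorems 3 and 1

Constants denoted by $C$, $c$, $c_0$ and $c_1$ depend only on $\eta$ and $\delta$. We take $N$ large enough that $\omega\ge\delta N/16$. A cell then has $m=b\omega\ge\delta M/64$ points, and

$$
|\Lambda|\le CD\,P/M. \tag{4}
$$

Fix a time, write $W=W^{(t)}$, and let $\Phi=|\Lambda|A^{(t)}$, a matrix of zeros and ones. A source $v\in V$ *illuminates* the pixel $u$ through the spot $p$ if $u=v+p\in W$. Let $\deg v$ be the number of pixels that $v$ illuminates. Write $B(p)$ for the cluster containing $p$.

### B.1 Geometry of the Designs

Put $J=\lceil200/\delta\rceil$. The designs have the following two properties.

**(G1)** *For every cell $Q$ and every $z\in\mathbb Z^2$, at most $J$ cells of the design meet $W-z-Q$. In particular, a source illuminates $W$ through at most $J$ clusters, and $\deg v\le JD$.*

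The set $W-z-Q$ lies in at most two horizontal strips of height at most $3b$. These meet at most eight rows of cells. Each design has at most $22/\delta$ columns of cells, which proves (G1).

**(G2)** *In setting (a), there are a coordinate $\pi$ (row or column) and a number $\pi_0$ with the following property. Every source illuminates at least $D$ pixels with $\pi(u)\ge\pi_0+\omega$, and at least $D$ pixels with $\pi(u)\le\pi_0-\omega$.*

Since $h\ge2b-1$, any $h$ consecutive rows contain a full row of cells.

For the tall design, let $\pi$ be the row and $\pi_0=\ell+N/4+h/2$. The two bands lie on opposite sides of $\pi_0$, at distance at least $N/8\ge\omega$. For each source, one of the two columns of cells lands entirely within the columns of the FPA. Each band therefore receives a full cluster.

For the wide design, let $\pi$ be the column and $\pi_0=N/2$. Consider the column ranges $N/2+[\omega,3\omega)$ and $N/2+[-3\omega,-\omega)$. After subtracting the column of any source, each range contains a full column of cells of the design. This proves (G2).

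In setting (b), the argument for the tall design gives $\deg v\ge D$. For the short design we also use that, for every scene row $a$, one of $\ell-a$ and $\ell+N/2-a$ lies in $(-N/2,N/2)$.

### B.2 Small Families Have Few Colliding Spots

A *patch* is a pair $(z,B)$, where $B$ is a cluster and the *offset* $z$ is an integer point of $[-3N,3N]^2$. We also regard the patch as the set $z+B$. All spots lie in $[-2N,2N]^2$, so every translate of a cluster that meets $V$ is a patch.

A spot $p$ *collides* in a family of patches if $z+p=z'+p'$ for some members $(z,B)$ and $(z',B')$, with $p\in B$, $p'\in B'$ and $p'\ne p$.

**Lemma 2.** *Let $s_0\ge2$, assume $s_0D^2\le mN^{-\eta}$, and put $K=14/\eta$. With probability at least $1-1/N$, every family of $s$ patches, for every $s\ge1$, has at most $K(s+s^2/s_0)$ colliding spots.*

*Proof.* A patch is specified by an offset and a cell, so there are at most $N^{5s}$ families for large $N$. Fix one, and let $s_B$ be the number of its members that use the cluster $B$.

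Generate each cluster as a uniformly random sequence of distinct points of its cell. Expose the spots of the clusters in use one at a time, in a fixed order. Call a spot *closing* if it collides with a previously exposed spot.

Given the past, the next spot of $B$ is uniform on at least $m-D\ge m/2$ points. At most $s_B\cdot sD$ of these make it closing. Its conditional probability of being closing is therefore at most $2s_BsD/m$. These deterministic bounds sum to $2s^2D^2/m$ over all exposed spots.

Let $n=\lceil K(s+s^2/s_0)/2\rceil$. A union bound over sets of $n$ spots gives

$$
\Pr(\text{at least $n$ closing spots})\le\Big(\frac{2es^2D^2}{nm}\Big)^n\le\Big(\frac{4es_0D^2}{Km}\Big)^n\le N^{-\eta n}\le N^{-7s}.
$$

The same bound holds for the reverse order of exposure. Every colliding spot is closing in at least one of the two orders. The total failure probability is thus at most $\sum_{s\ge1}2N^{-2s}\le1/N$. $\square$

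This event does not depend on the time, and we assume it from now on. Put $\mu=4K$. Taking $s=2$ shows that

$$
\text{two distinct patches share at most }\mu\text{ points}. \tag{5}
$$

Indeed, a common point $z+p=z'+p'$ of distinct patches must have $p\ne p'$, and different common points give different $p$. Together with (G1), this shows that

$$
\text{two distinct sources illuminate at most }J^2\mu\text{ common pixels}. \tag{6}
$$

### B.3 The Effect of the Boundary

A *collision* is a tuple $e=(v,p;v',p')$, with distinct $v,v'\in V$ and $p,p'\in\Lambda$, such that $v+p=v'+p'\in W$. This common point is its *pixel*, and its *reverse* is $\bar e=(v',p';v,p)$. Its *centre* is

$$
z=v-p'=v'-p.
$$

A collision and its reverse have the same centre. A collision is determined by $v$, $v'$ and its centre. Given $w:V\to[0,\infty)$, the *weight* of $e$ is $w_vw_{v'}$.

**Lemma 3.** *In setting (a), there is $c_0\in(0,1)$ such that, for every $w\ge0$, every $z$ and every $X\subseteq V$, the collisions with centre $z$ and both sources in $X$ have total weight at most*

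$$
\sum_{v\in X}(\deg v-c_0D)\,w_v^2.
$$

*Proof.* Define $\xi(y)=\pi(y)-(\pi_0+\pi(z))/2$. If $v$ illuminates $u$ through $p$, then

$$
\xi(z+p)=(\pi(u)-\pi_0)-\xi(v).
$$

By (G2), at least $D$ of these $\deg v$ spots satisfy $|\xi(z+p)|\ge|\xi(v)|+\omega$. Call them *outward*.

Put $\xi^*=\max_V|\xi|$, and define on $V$

$$
\psi(v)=(2J)^{(|\xi(v)|-\xi^*)/\omega},\qquad \phi(v)=2J-\psi(v).
$$

The function $|\xi|$ varies by at most $N$ on $V$. Hence $(2J)^{-16/\delta}\le\psi\le1$ and $1\le\phi\le2J$.

Each spot $p$ through which $v$ illuminates $W$ gives at most one collision with centre $z$ and first source $v$. Its second source is $v'=z+p$. If $p$ is outward and the collision exists, then $\phi(v')\le2J-2J\psi(v)$. The right side is nonnegative, so it also bounds the zero contribution of an outward spot that gives no collision.

Summing over the collisions with centre $z$ and first source $v$, and using $\deg v\le JD$, gives

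$$
\sum_e\phi(v')\le2J\deg v-2JD\psi(v)\le\phi(v)\deg v-JD\psi(v)\le(\deg v-c_0D)\phi(v),
$$

where $c_0=\tfrac12(2J)^{-16/\delta}$. Finally,

$$
2w_vw_{v'}\le w_v^2\,\frac{\phi(v')}{\phi(v)}+w_{v'}^2\,\frac{\phi(v)}{\phi(v')}.
$$

Sum this over the collisions in the statement, which are closed under reversal. $\square$

### B.4 The Main Inequality

The next lemma is a restricted eigenvalue bound in the sense of [16].

**Lemma 4.** *In setting (a), suppose that $D\ge2$ and that the conclusion of Lemma 2 holds with $s_0=D$. If $\|x\|_2=1$ and $s=\|x\|_1\le D$, then*

$$
\|\Phi x\|_2^2\ge c_0D-C\sqrt{sD}.
$$

*Proof.* Put $w=|x|$, and write $w(X)=\sum_{v\in X\cap V}w_v$. Note that $w_v\le1\le s$. Let $\tau=1+\sqrt\mu\ge2$. Call a pixel $u$ *heavy* if $(\Phi w)_u\ge\tau$, and call a patch $X$ *heavy* if $w(X)\ge\tau$. All other pixels and patches are *light*.

**Step 1: there are few heavy objects.** If $v$ illuminates a heavy pixel, the other sources contribute at least $\tau-1\ge1$ to it. By (6), their total contribution to the pixels illuminated by $v$ is at most $J^2\mu s$. Hence

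$$
\text{each source illuminates at most }Cs\text{ heavy pixels}. \tag{7}
$$

Let $X_1,\dots,X_n$ be the heavy patches, and let $\nu(v)$ count those containing $v$. By (5), $\sum_v\nu(v)(\nu(v)-1)\le\mu n^2$. Cauchy–Schwarz gives

$$
n\tau\le\sum_iw(X_i)\le s+\sum_vw_v(\nu(v)-1)_+\le s+\sqrt\mu\,n.
$$

It follows that

$$
n\le s,\qquad\sum_iw(X_i)\le\tau s. \tag{8}
$$

A collision $e=(v,p;v',p')$ with centre $z$ has two associated patches:

$$
z+B(p')\ni v,\qquad z+B(p)\ni v'.
$$

Call two patches *partners* if they arise in this way from some collision. The relation is symmetric. Partners have the same offset, and $z+p+p'\in W$, so (G1) shows that each patch has at most $J$ partners.

We now bound the weight of collisions according to whether their two patches are heavy or light.

**Step 2: exactly one patch is heavy.** By (8), these collisions have total weight at most

$$
2J\tau\sum_iw(X_i)\le Cs. \tag{9}
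$$

**Step 3: both patches are heavy.** Let $Z=\{v\in V:\nu(v)\ge2\}$. By (5), $|X_i\cap Z|\le\mu n$. For any sets $X_i'\subseteq X_i\cap V$, the row-sum bound for the Gram matrix of their indicators gives

$$
\sum_iw(X_i')^2\le\max_i|X_i'|+\mu n.
$$

The partner relation has an adjacency matrix of norm at most $J$. The collisions in this step with a source in $Z$ therefore have weight at most

$$
2J\Big(\sum_iw(X_i\cap Z)^2\Big)^{1/2}\Big(\sum_iw(X_i)^2\Big)^{1/2}
\le2J\sqrt{2\mu n}\,\sqrt{D+\mu n}\le C\sqrt{sD}. \tag{10}
$$

For the remaining collisions, let $V_z$ be the set of sources that lie in exactly one heavy patch, that patch having offset $z$. These sets are disjoint. A remaining collision with centre $z$ has both sources in $V_z$.

Apply Lemma 3 to each $V_z$. Since $\deg v\ge c_0D$ for every $v$, the total weight is at most

$$
\sum_{v\in V}(\deg v-c_0D)w_v^2=\sum_{v\in V}(\deg v)\,w_v^2-c_0D. \tag{11}
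$$

**Step 4: both patches are light.** Let $\mathcal E$ be the set of collisions whose two patches and whose pixel are all light. It is closed under reversal. For a spot $p$, let $\lambda_p$ be the total weight of the members of $\mathcal E$ whose first spot is $p$. We claim that

$$
\sum_p\min\{\lambda_p,1\}\le Cs. \tag{12}
$$

Fix $p$, and view these collisions as arcs $v\to v'$. There are no parallel arcs, because $p'=v+p-v'$.

The out-neighbours of $v$ all illuminate the light pixel $v+p$, so their values of $w$ sum to at most $\tau$. The in-neighbours of $v'$ lie in light patches $(v'-p)+B$, where $B$ is one of the at most $J$ clusters through which $v'$ illuminates $W$. Their values of $w$ sum to at most $J\tau$.

Form a random set $S\subseteq V$ by including each $v$ independently with probability $w_v$. Let $T_p$ count the arcs with both ends in $S$. Then $\mathbb ET_p=\lambda_p$. Separating pairs of arcs that share zero, one or two ends gives

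$$
\mathbb ET_p^2\le\lambda_p^2+2(J+1)\tau\lambda_p+2\lambda_p.
$$

For $\lambda_p>0$, the second moment inequality yields

$$
\Pr(T_p>0)\ge\frac{\lambda_p}{\lambda_p+C}\ge c\min\{\lambda_p,1\}.
$$

Consider the family of patches $(v,B)$, where $v\in S$ and $v$ illuminates $W$ through $B$. It has at most $J|S|$ members, and every $p$ with $T_p>0$ collides in it. Lemma 2 applies to every outcome of $S$. Since $\mathbb E|S|=s$ and $\mathbb E|S|^2\le s^2+s\le2sD$,

$$
\sum_p\Pr(T_p>0)\le K\,\mathbb E\Big(J|S|+\frac{J^2|S|^2}{D}\Big)\le Cs.
$$

This proves (12).

Let $Y=\{p:\lambda_p\ge1\}$. By (12) and closure under reversal,

$$
|Y|\le Cs,\qquad\sum_{e\in\mathcal E:\ \{p,p'\}\not\subseteq Y}w_vw_{v'}\le2\sum_{p\notin Y}\lambda_p\le Cs. \tag{13}
$$

**Step 5: assembling the bounds.** We have not bounded the collisions in $\mathcal E$ with both spots in $Y$. They belong to a square, which we can discard. Extend $x$ by zero outside $V$. For every pixel $u\in W$,

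$$
(\Phi x)_u^2\ge(\Phi x)_u^2-\Big(\sum_{p\in Y}x_{u-p}\Big)^2
=\sum_{p\in\Lambda\setminus Y}x_{u-p}^2+\sum_{\substack{e\text{ with pixel }u\\ \{p,p'\}\not\subseteq Y}}x_vx_{v'}.
$$

Sum this over the light pixels. By (7) and (13), the first term contributes at least $\sum_v(\deg v)w_v^2-Cs$.

Every collision in the second term is covered by (9), (10), (11) or (13). That term therefore contributes at least

$$
-\sum_v(\deg v)w_v^2+c_0D-C\sqrt{sD}-Cs.
$$

Adding the two contributions and using $s\le D$ proves the lemma. $\square$

### B.5 Proof of Theorem 3

In both settings we show that, for all $x$ and all times,

$$
\|x\|_2\le\frac\gamma2\|A^{(t)}x\|_2+\frac{\|x\|_1}{4\sqrt k}. \tag{14}
$$

**Setting (a).** By Lemma 4, there is $c_1\in(0,1]$ such that $\|x\|_1\le c_1D\|x\|_2$ implies $\|\Phi x\|_2^2\ge c_0D\|x\|_2^2/2$. Hence every $x$ satisfies

$$
\|x\|_2\le\sqrt{\frac2{c_0D}}\,\|\Phi x\|_2+\frac{\|x\|_1}{c_1D}.
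$$

The constants do not depend on $D$, so we may take $D=\lceil4\sqrt k/c_1\rceil$. Because $M\ge N$ and $m\ge\delta M/64$,

$$
D^3\le CM^{1-3\eta/2}\le mN^{-\eta}
$$

for large $N$. Lemma 2 thus applies with $s_0=D$. Substituting $\Phi=|\Lambda|A^{(t)}$ and using (4) gives (14).

**Setting (b).** Here $\deg v\ge D$, and (6) gives

$$
\|\Phi x\|_2^2\ge D\|x\|_2^2-J^2\mu\|x\|_1^2.
$$

Take $D=\lceil16J^2\mu k\rceil$. Then $2D^2\le CM^{1-2\eta}\le mN^{-\eta}$ for large $N$, so Lemma 2 applies with $s_0=2$. Taking square roots and using (4) again gives (14).

**The error bounds.** A difference $x$ of two $k$-sparse vectors has $\|x\|_1\le\sqrt{2k}\,\|x\|_2$. Hence (14) implies $\Gamma_k\le\gamma$.

For (2), put $r=\hat x^{(t)}-x^{(t)}$. Feasibility gives $\|A^{(t)}r\|_2\le2\epsilon$. Let $I$ index the $k$ largest entries of $x^{(t)}$ in magnitude. Optimality gives $\|r_{I^c}\|_1\le\|r_I\|_1+2\sigma_k(x^{(t)})$, and therefore

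$$
\|r\|_1\le2\sqrt k\,\|r\|_2+2\sigma_k(x^{(t)}).
$$

Substituting into (14) yields

$$
\|r\|_2\le\gamma\epsilon+\frac12\|r\|_2+\frac{\sigma_k(x^{(t)})}{2\sqrt k},
$$

which is (2). $\square$

### B.6 Proof of Theorem 1

For a single shutter, the difference $\ell-a$ between the sampled line and a scene row takes $2N-1$ values. A PSF of height at most $N$ vanishes on one of these rows. Some source is then invisible at some time, so $\Gamma_k=\infty$.

The other lower bound in the first row is Theorem 2(b). The lower bounds in the second row are Theorem 2(a) with $L=1$ and $L=2$.

For $h=1$, the short, tall and wide designs have sizes $N\times N/2$, $2N\times N/2$ and $2N\times(1+\delta)N$, respectively. Since $M\in\{N,2N\}$, Theorem 3 supplies all the upper bounds. $\square$
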